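# The Computational Price of Online Clustering of Bandits: Gap-Free Regret Under Stochastic and Smoothed Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, $u$ users share $m$ unknown preference vectors in $\mathbb R^d$, and the learner pools their feedback over $T$ rounds. Standard guarantees need a gap between clusters and diverse contexts, and the best regret of an efficient learner has been unknown. We identify it as
$$\sqrt{T\big(u+md+\min\{m,\sqrt u\}\sqrt{ud}\big)}$$
whenever $u\le md$, $u\ge m^{12}$ or $d\ge m^{10}$. First, we attain this rate up to logarithms in polynomial time, with no gap and no knowledge of $m$. One algorithm handles arbitrary i.i.d. contexts with a bounded number of arms. Another handles an adaptive smoothed adversary with any number of arms, after a burn-in. Second, we show that under the bipartite planted clique conjecture no polynomial-time learner improves the rate by a polynomial factor. With unlimited computation the rate is $\sqrt{T(u+md)}$. The model therefore has a statistical-computational gap, which reaches $m^{1/4}$ and closes once users are numerous enough.

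## 1 Introduction

In a contextual linear bandit, a learner repeatedly picks one of $K$ feature vectors and receives a reward whose mean is linear in that vector. A platform with $u$ users can run one such learner per user, at a total regret of about $\sqrt{udT}$.

*Online clustering of bandits* (Gentile et al., 2014) asks how much is saved when the users fall into $m$ hidden clusters, each with a common preference vector. The usual approach estimates every user separately, recovers the clusters, and then pools the data. Its analysis needs a gap $\gamma$ between clusters and a lower bound $\lambda_x$ on the eigenvalues of the context covariance. Gentile et al. asked whether their statistical assumptions can be removed. Li et al. (2025) removed a variance condition and introduced a smoothed adversarial setting. Their bounds still contain a term of order at least $ud/(\gamma^2\lambda_x)$, so every user pays for the full dimension, and the guarantee disappears as two clusters approach each other.

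Exponential weights over all partitions needs no gap, but takes exponential time. This leads to the question we study:

> *What regret can a polynomial-time learner guarantee when the clusters are arbitrary and their number is unknown?*

The answer involves three quantities:
$$\Psi_{\rm stat}=u+md,\qquad \Psi_{\rm comp}=\Psi_{\rm stat}+\min\{m,\sqrt u\}\sqrt{ud},$$
$$\Psi=\Psi(u,m)=\Psi_{\rm comp}+\min\big\{u\sqrt{\min\{m,d\}},\ m^3u^{3/4}\big\}.$$
We have $\Psi=O(\Psi_{\rm comp})$ if $u\le md$, if $u\ge m^{12}$, or if $d\ge m^{10}$.

**Algorithmic perspective.** Without a gap the clusters cannot be recovered. We instead maintain groups of users whose total spread is small and which cut each cluster into few pieces. The groups come from an edge-deletion rule that uses moments of logarithmic order and still runs in polynomial time.

**Hardness perspective.** We hide a planted biclique in one cluster among many statistically identical ones. A learner with low regret must serve this cluster well, and its rewards then reveal the biclique.

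**Main contributions.**

- For arbitrary i.i.d. contexts, `TensorCLUB` runs in polynomial time and has regret $\widetilde O(\sqrt{\min\{K,d\}\,T\Psi})$. It needs no gap, eigenvalue condition, uniform arrivals or knowledge of $m$.
- Against an adaptive adversary whose contexts are perturbed at scale $\sigma$, `SATensorCLUB` runs in polynomial time and has regret $\widetilde O(ud+\sqrt{T\Psi}/\sigma)$, under Gaussian reward noise.
- In both settings, the bipartite planted clique conjecture rules out polynomial-time regret $u^{-\varepsilon}\sqrt{T\Psi_{\rm comp}}$, already for $K=2$. For example, when $m=d=\sqrt u$ the optimal regret is $u^{1/2}\sqrt T$, while the optimal polynomial-time regret is $u^{5/8}\sqrt T$.

**Table 1.** Regret bounds, up to logarithmic factors.

| Algorithm | Contexts | Needs a gap | Regret |
|---|---|---|---|
| UniCLUB (Li et al., 2025) | i.i.d., $\lambda_x>0$ | yes | $ud/(\gamma^2\lambda_x)+d\sqrt{mT}$ |
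| SACLUB (Li et al., 2025) | smoothed | yes | $ud/(\gamma^2\sigma^2)+d\sqrt{mT}$ |
| Low-rank methods (Yang et al., 2021; Cella et al., 2023) | i.i.d., well conditioned | no | $\sqrt{Tm(u+d)}$ |
| SquareCB (Foster & Rakhlin, 2020), exponential time | arbitrary | no | $\sqrt{KT\Psi_{\rm stat}}$ |
| **TensorCLUB** (Theorem 1) | any i.i.d. | no | $\sqrt{\min\{K,d\}T\Psi}$ |
| **SATensorCLUB** (Theorem 2) | smoothed, adaptive | no | $ud+\sqrt{T\Psi}/\sigma$ |
| **Polynomial-time lower bound** (Theorems 3, 4) | both settings | – | $u^{-o(1)}\sqrt{T\Psi_{\rm comp}}$ |

Section 2 discusses earlier work. Sections 3 and 4 present the two settings and their algorithms. Section 5 states the guarantees, and the appendices prove them.

## 2 Related Work

CLUB (Gentile et al., 2014) and its successors (Li et al., 2019; Li et al., 2025) separate users by comparing individual estimates. Gap-free results exist for a fixed set of unrelated arms. There, Lu & Zhang (2026), improving on Lee et al. (2023), obtain the optimal regret $\widetilde O(\sqrt{m(u+K)T})$ efficiently. Our lower bound shows that, with random contexts, efficiency has a cost. Multi-task methods treat the clusters as a rank-$m$ structure (Yang et al., 2021; Hu et al., 2021; Cella et al., 2023). Each user then has $m$ unknown parameters, although a cluster label contains only $\log m$ bits.

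Our clustering step is closest to Liu & Li (2022). They cluster separated mixtures by applying nested projections to high-order tensors of differences of points, and we borrow this device. Their components are Gaussians, or translates of one Poincaré distribution that can be sampled. Ours have unknown laws, only a covariance bound, arbitrary weights and no separation. Related work on mixtures of regressions uses batches of size polynomial in the number of components (Kong et al., 2020; Diakonikolas et al., 2025) or Gaussian covariates (Cao et al., 2026).

The term $\min\{m,\sqrt u\}\sqrt{ud}$ corresponds to the conjectured computational threshold for clustering Gaussian mixtures (Lesieur et al., 2016), for which Even et al. (2024, 2025) prove low-degree lower bounds. Our lower bound is a reduction, so it applies to every efficient learner. It uses the Gaussianization, rotation and cloning tools of Ma & Wu (2015), Brennan et al. (2018) and Brennan & Bresler (2020).

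## 3 Stochastic Context Setting

### 3.1 Problem Setting

User $i\in[u]$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. These vectors take at most $m\le u$ distinct values. In round $t$ the learner sees a user $i_t$ and a context $\mathcal D_t=(x_{t,1},\dots,x_{t,K})$. It picks an arm with feature $x_t$ and receives a reward $r_t$ with conditional mean $\langle x_t,\theta_{i_t}\rangle$. The horizon $T$ is known, and the regret is
$$R(T)=\sum_{t\le T}\Big(\max_a\langle x_{t,a},\theta_{i_t}\rangle-\langle x_t,\theta_{i_t}\rangle\Big).$$

**Assumption 1 (Stochastic arrivals).** Each $i_t$ is drawn from a fixed unknown distribution $\nu$, independently of the past.

**Assumption 2 (Stochastic contexts).** Each $\mathcal D_t$ is drawn from a fixed unknown distribution, independently of $i_t$ and the past. Features have norm at most $\sqrt d$. Rewards and their means lie in $[-1,1]$.

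**Remark 1.** The arms within a context may be dependent, and their covariance may be singular. We call the arrivals *balanced* if $1/(8u)\le\nu_i\le8/u$ for all $i$. We describe the algorithms for balanced arrivals, and Lemma 5 reduces the general case to this one.

Let $\Lambda$ be an odd integer of order $C\log(2udTK)$, for a large constant $C$. In the smoothed setting the logarithm also includes $1/\sigma$. The notation $\widetilde O$ hides powers of $\Lambda$. "With high probability" (w.h.p.) means with failure probability at most $(\Lambda udT)^{-10}$. Each such failure below is a union of polynomially many events of probability $e^{-\Omega(\Lambda)}$.

Polynomial time means $\mathrm{poly}(u,d,K,T)$ real operations, including symmetric eigendecompositions and sampling from standard distributions. The degree does not depend on $m$. The *top eigenvectors* of a square matrix are orthonormal eigenvectors for the largest eigenvalues of its symmetric part. We write $\|v\|_V^2=v^\top Vv$.

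### 3.2 Obstacles and Key Techniques

The first obstacle is that each user supplies little data. A spectral projection leaves $m$ dimensions, and distance tests in those dimensions lose a factor $\sqrt m$ per user. To avoid this loss we divide a user's rounds into independent batches. The tensor product of $l$ batch averages is unbiased for the $l$-th tensor power of their mean, whatever the noise law. We compress this product after each factor, and clip it so that distant clusters cannot overwhelm nearby ones. Clipping introduces a bias, but the bias depends only on the clusters involved, so the low-rank structure survives.

The second obstacle is that users who follow different policies generate data with different covariances. We therefore give each group one policy and only ever refine groups. Refinement must not scatter a cluster, since every piece has to be learned again. Shared random shifts, as in Miller et al. (2013), keep the expected number of pieces per cluster bounded.

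The third obstacle is that the right amount of exploration depends on $m$. The spread within groups can be estimated more accurately than the preference vectors themselves, so the algorithm can check its own error before relying on it. Foster et al. (2019) use a similar principle for model selection.

### 3.3 `Split`: Refining a Group Without a Gap

The subroutine works in the following *sampling model*. There are $N\le u$ users of $m$ types, and users of one type share a distribution on $\mathbb R^d$. The distribution of user $i$ has covariance at most $I$ and mean $\phi_i$, with $\|\phi_i\|^2\le T$. A *pass* returns one fresh independent sample $z_i$ from every user.

**Algorithm 1 (`Split`).** Run steps 1–4 for each guess $h\in[N]\cup\{d\}$, with $D=\min\{h,d\}$, starting from the complete directed graph on the users. Different guesses, and different radii in step 3, read the same passes. Otherwise no pass is reused.

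1. **Projection.** Each user draws $\Lambda$ samples and keeps the one, $\tilde z_i$, with the smallest median distance to these samples. Repeat to get $\tilde z_i'$. Let $\Pi$ project onto the top $D$ eigenvectors of $\sum_i\tilde z_i\tilde z_i'^\top$, and identify its range with $\mathbb R^D$. From now on a pass gives each edge $(i,j)$ the vector $w=\Pi(z_i-z_j)/\sqrt2$.
2. **Quadratic test.** Delete an edge if the median of $\Lambda$ independent copies of $\langle w,w'\rangle$ exceeds $4\sqrt D$. Here $w$ and $w'$ come from different passes.
3. **Tensor test.** Let $b=60\Lambda h\sqrt D$ and $\mathrm{clip}(v)=v\,\mathbb 1\{\|v\|\le b\}$. For each radius $\rho=\sqrt\Lambda(1+1/\Lambda)^j$, $0\le j\le\Lambda^2$, define on every edge
$$Y_0=e_1\in\mathbb R^{h^2},\qquad X_l=\mathrm{clip}\big(Y_{l-1}\otimes w^{(l)}/\rho\big),\qquad Y_l=U_lX_l\quad(1\le l\le\Lambda),$$
where each $w^{(l)}$ comes from a new pass. The matrices $U_l$ are common to all edges and are learned in order. Given $U_1,\dots,U_{l-1}$, use $2l$ passes to compute two independent copies $X_l,X_l'$ on every edge. The rows of $U_l$ are the top $h^2$ eigenvectors of the sum of $X_lX_l'^\top$ over all $N(N-1)$ edges. Finally, compute $\Lambda$ fresh copies of $Y_\Lambda$ on each edge, and delete the edge if any has norm at least $1/8$.
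4. **Candidates.** With one pass, let $c_i$ be the average of $\Pi z_j$ over $j=i$ and all $j$ for which $(i,j)$ survives.
5. **Rounding.** Pool the candidates from all guesses. Let $\mathcal V$ consist of $e_1$ and the unit vectors along nonzero differences of candidates. For $v\in\mathcal V$, let $\mathrm{med}_i(v)$ be the median of $\langle z_i,v\rangle$ over $\Lambda$ passes. Give each candidate $c$ an independent exponential variable $\zeta_c$ of mean $6\Lambda$. Assign user $i$ to the candidate minimizing
$$\max_{v\in\mathcal V}|\mathrm{med}_i(v)-\langle c,v\rangle|-\zeta_c .$$
Output the partition of users by assigned candidate.

Put $P=3\Lambda^2$. `Split` uses at most $P-2$ passes. Its matrices have dimension at most $(N+d)^3$, so it runs in polynomial time.

### 3.4 `TensorCLUB`: Algorithm for Arbitrary I.I.D. Contexts

Let $k=\min\{K,d\}$. We explore with a reweighted optimal design, following Zhu et al. (2022). Given an estimate $\hat\theta$, a parameter $\eta>0$ and a context, put $\mathrm{gap}(a)=\max_{a'}\langle x_{a'}-x_a,\hat\theta\rangle$. Let $q$ be the design of Fact 4 for the vectors $x_a/\sqrt{k+\eta\,\mathrm{gap}(a)}$. Give arm $a$ probability $q(a)k/(k+\eta\,\mathrm{gap}(a))$, and add the remaining probability to an arm with zero gap. The resulting distribution $\pi$ satisfies, for all $a$ and $v$,
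$$\mathbb E_{a'\sim\pi}\mathrm{gap}(a')\le k/\eta,\qquad \langle x_a,v\rangle^2\le2\big(k+\eta\,\mathrm{gap}(a)\big)\,\mathbb E_{a'\sim\pi}\langle x_{a'},v\rangle^2.\tag{1}$$

**Algorithm 2 (`TensorCLUB`).** Replace each reward by a random sign $y_t$ of mean $r_t$. Set $\lambda=\Lambda d$ and the error budget $H=u+d$. A *run* starts with a single group and the estimate $0$. In epoch $s=1,2,\dots$ of a run, put $n=2^s$, $B=B_s=16Pun$ and $\eta_s=\sqrt{kB_s/H}$. For three blocks of $B$ rounds, serve each group $g$ with the policy $\pi_g$ built from its estimate and $\eta_s$. Then:

1. **Whiten.** For each group $g$, form $S_g=\lambda I+\sum_t\sum_a\pi_g(a\mid\mathcal D_t)x_{t,a}x_{t,a}^\top$ from all contexts of block 1.
2. **Refine.** Divide each user's first $Pn$ rounds of block 2 into $P$ batches of size $n$, padding with zeros if necessary. A batch of a user in $g$ gives the sample $z=\sqrt{B/(2n)}\,S_g^{-1/2}\sum_ty_tx_t$. Apply `Split` to each group.
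3. **Check.** Center the last two passes within each new group, and let $\widehat Q$ be their inner product, summed over users. Let $G$ be the number of new groups. If $\widehat Q>H$ or $Gd>H$, double $H$ and start a new run.
4. **Estimate.** For each new group, compute the ridge estimate with parameter $\lambda$ from its pairs $(x_t,y_t)$ in block 3.

## 4 Smoothed Adversarial Context Setting

### 4.1 Problem Setting

We keep Assumption 1 and replace Assumption 2 by the following.

**Assumption 3 (Smoothed adversarial contexts).** An adversary who knows the instance, the past and $i_t$ chooses vectors $\mu_{t,a}$ of norm at most 1. The features are $x_{t,a}=\mu_{t,a}+\varepsilon_{t,a}$, with fresh independent $\varepsilon_{t,a}\sim\mathcal N(0,\sigma^2I)$ and known $\sigma\in(0,1]$. The reward noise is fresh and standard Gaussian.

**Remark 2.** This is the setting of Li et al. (2025) with an explicitly adaptive adversary, except that the perturbations are not truncated and the reward noise is Gaussian. Our proof uses the Gaussian noise in an essential way.

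### 4.2 `SATensorCLUB`: Algorithm for Smoothed Adversarial Contexts

An adaptive adversary can bias least squares estimates and can treat members of one cluster differently. We remove its influence with predictable weights, in the spirit of Deshpande et al. (2018), and then add noise to make the covariance deterministic.

**Algorithm 3 (`SATensorCLUB`).** Let $\tilde\lambda=\sigma^2/\big(48(1+\sqrt{2\log2K})^2\big)$. Start with $\hat\theta_i=0$. In epoch $s$ put
$$n=2^s\lceil\Lambda^2(1+\sigma^2d)/\tilde\lambda\rceil,\qquad B_s=16Pun,\qquad\alpha=\Lambda/(\tilde\lambda n).$$

1. For $B_s$ rounds, play greedily for $\hat\theta_{i_t}$, or for $e_1$ if $\hat\theta_{i_t}=0$. Divide each user's first $Pn$ rounds into $P$ batches, padding with zeros.
2. For a batch $(x_l,r_l)_{l\le n}$, put $\bar x_l=x_l\mathbb 1\{\alpha\|x_l\|^2\le1\}$ and compute
$$R_0=I,\qquad w_l=\alpha R_{l-1}\bar x_l,\qquad R_l=R_{l-1}-w_lx_l^\top .$$
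The batch gives the sample $z=(\sum_lw_lr_l+\xi)/\sqrt{2\alpha}$, where $\xi\sim\mathcal N(0,2\alpha I-\sum_lw_lw_l^\top)$ is drawn afresh.
3. Apply `Split` to all users. Average one more pass over each part, multiply by $\sqrt{2\alpha}$, and project onto the unit ball. This is the new $\hat\theta_i$ for each user in the part.

## 5 Theoretical Analysis

**Theorem 1 (Regret of `TensorCLUB`).** Under Assumptions 1 and 2, `TensorCLUB` runs in polynomial time and satisfies
$$\mathbb E R(T)=\widetilde O\big(\sqrt{\min\{K,d\}\,T\,\Psi}\big).$$

**Theorem 2 (Regret of `SATensorCLUB`).** Under Assumptions 1 and 3, `SATensorCLUB` runs in polynomial time and satisfies
$$\mathbb E R(T)=\widetilde O\big(ud+\sqrt{T\,\Psi}/\sigma\big).$$

**Remark 3.** We always have $\Psi=O(m(u+d))$, the quantity that appears in low-rank bounds. When $u\ge m^2d+m^{12}$ we have $\Psi=O(u)$, and the leading term no longer depends on $m$. Gap-dependent bounds can be smaller than ours when $\gamma$, $u$ and $T$ are all large.

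The lower bounds use two classes of instances. Both have uniform arrivals, at most $m$ clusters, and $K=2$ independent arms.

- In $\mathcal H_1$, each arm is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and rewards are signs. Assumption 2 holds.
- In $\mathcal H_2$, each arm is $\mathcal N(0,I)$ and the noise is standard Gaussian. Assumption 3 holds with $\sigma=1$.

The next theorem follows from standard arguments and serves as the benchmark.

**Theorem 3 (Unrestricted learners).** Let $u$ be a power of two, $m\ge2$ and $T\ge ud(m+d)$. On each of $\mathcal H_1$ and $\mathcal H_2$, the minimax regret is $\sqrt{T\Psi_{\rm stat}}$ up to logarithmic factors.

**Bipartite planted clique conjecture** (Brennan & Bresler, 2020, Conjecture 2.3). Let $u,d\to\infty$ be polynomially related, with $k_u=o(\sqrt u)$ and $k_d=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error tending to zero, a uniform matrix in $\{0,1\}^{u\times d}$ from one in which a uniformly random $k_u\times k_d$ submatrix has been set to 1.

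**Theorem 4 (Polynomial-time learners).** Assume this conjecture, and fix $a,\varepsilon>0$. Take any efficiently computable sequence of parameters with $u\to\infty$, with $u$ and $d$ powers of two, and with
$$u^a\le d\le u,\qquad u^a\le m\le u,\qquad mud\le T\le u^{1/a}.$$
For each of $\mathcal H_1$ and $\mathcal H_2$, no polynomial-time learner satisfies
$$\mathbb E R(T)\le u^{-\varepsilon}\sqrt{T\min\{m,\sqrt u\}\sqrt{ud}}$$
on all instances along the sequence. This holds even if the learner knows $m$ and the context distribution.

**Remark 4.** If $d>u$, or if $m$ or $d$ is $u^{o(1)}$, then $\Psi_{\rm comp}\le u^{o(1)}\Psi_{\rm stat}$ and Theorem 3 supplies the lower bound. So, for polynomial horizons $T\ge ud(m+d)$, Theorems 1–4 determine the exponent of the best polynomial-time regret whenever $\Psi=O(\Psi_{\rm comp})$. This holds for bounded $K$ in the stochastic setting, and for $\sigma=1$ in the smoothed setting. At $u=md$ with $m\le d$, efficiency costs a factor $m^{1/4}$.

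## 6 Conclusion

Clustering of bandits is possible in polynomial time without a gap, uniform arrivals or a known number of clusters. For i.i.d. contexts it needs no diversity condition either. Under the bipartite planted clique conjecture, the term $\min\{m,\sqrt u\}\sqrt{ud}$ is the price of efficiency.

Three questions are not settled here. When $md<u<m^{12}$ and $d<m^{10}$, our bounds can differ by up to $m^{1/4}$. The low-degree bounds of Carpentier & Verzelen (2026) suggest that part of this range has an additional barrier. We also do not show that the factor $\min\{K,d\}$ in Theorem 1 is optimal for growing $K$. Finally, we do not treat adversarial contexts without smoothing. Our results are theoretical, and we have not optimized the logarithmic factors or running times.

## A Theoretical Analysis of `Split`

We work in the sampling model of Section 3.3. Facts 1–4 are stated in Appendix E.

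**Lemma 1.** For the guess $h=m$, we have $\mathbb E\sum_i\|(I-\Pi)\phi_i\|^2=\widetilde O(N+md+m\sqrt{Nd})$.

*Proof.* We may assume $m<d$. By Markov's inequality, a sample lies within $3\sqrt d$ of its mean with probability at least $8/9$. So w.h.p. a majority of each set of $\Lambda$ samples does. The kept sample then has median distance at most $6\sqrt d$. It is therefore within $6\sqrt d$ of a member of that majority, and within $9\sqrt d$ of $\phi_i$.

Condition on every kept sample being within $9\sqrt d$ of its $\phi_i$. The complement contributes $O(1)$, since the sum is at most $NT$. The kept samples remain independent, with laws determined by type. The outer product of $\tilde z_i-\phi_i$ is dominated by the sum of the corresponding outer products of all $\Lambda$ samples, so its conditional expectation is at most $2\Lambda I$. Thus $\tilde z_i=\tilde\phi_i+\xi_i$, where $\|\tilde\phi_i-\phi_i\|^2\le2\Lambda$, and $\xi_i$ has mean zero, covariance at most $2\Lambda I$ and norm at most $18\sqrt d$.

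Let $\Phi,\Xi,\Xi'$ have rows $\tilde\phi_i,\xi_i,\xi_i'$. Let $\Pi_*$ be a rank-$m$ projection with $\Phi\Pi_*=\Phi$, and put $X=\|\Phi(I-\Pi)\|_F$. Let $J$ project $\mathbb R^N$ onto the vectors that are constant on types. By the choice of $\Pi$,
$$\mathrm{tr}\big[(\Pi-\Pi_*)(\Phi+\Xi)^\top(\Phi+\Xi')\big]\ge0.$$
Expanding and using $J\Phi=\Phi$ gives $X^2\le X\|J(\Xi+\Xi')\|_F+2m\|\Xi^\top\Xi'\|$. Hence
$$X^2\le\|J(\Xi+\Xi')\|_F^2+4m\|\Xi^\top\Xi'\|.$$
The first term has expectation at most $4\Lambda md$. Fact 2, with $L=324d$ and $v=4\Lambda^2Nd$, gives $\mathbb E\|\Xi^\top\Xi'\|=\widetilde O(\sqrt{Nd}+d)$. Passing from $\tilde\phi_i$ to $\phi_i$ costs a factor 2 and an additive $4\Lambda N$. ∎

Given $\Pi$, the vector $w$ of edge $(i,j)$ has covariance at most $I$ and mean $\Delta_{ij}=\Pi(\phi_i-\phi_j)/\sqrt2$.

**Lemma 2.** W.h.p., for every guess, all edges within a type survive and all edges with $\|\Delta_{ij}\|^2\ge100\sqrt D$ are deleted. For $h=m$, the expected number of surviving edges with $\|\Delta_{ij}\|^2\ge\Lambda$ is $\widetilde O(m^4N^{3/2})$.

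*Proof.* Suppose $\Delta_{ij}=0$ or $\|\Delta_{ij}\|^2\ge100\sqrt D$. By Fact 1 and Chebyshev's inequality, $\langle w,w'\rangle$ falls on the wrong side of $4\sqrt D$ with probability at most $1/16$. The median is therefore correct w.h.p.

In step 3, second-moment matrices multiply under tensor products of independent vectors. Neither clipping nor applying $U_l$ increases their operator norm. On an edge within a type, $\mathbb E ww^\top/\rho^2\preceq I/\Lambda$, so $\mathbb E\|Y_\Lambda\|^2\le h^2\Lambda^{-\Lambda}$. W.h.p. such an edge survives at every radius. This proves the first claim.

*Learning the matrices.* Let $h=m$. Fix a radius and a level $l$, and condition on $\Pi,U_1,\dots,U_{l-1}$. Let $a_{ij}$ be the mean of $X_l$ on edge $(i,j)$. It depends only on the two types, so $A=\sum_{i\ne j}a_{ij}a_{ij}^\top$ has rank at most $m^2$. The empirical sum $\hat A$ has mean $A$. Resampling one user changes $\hat A$ by at most $4Nb^2$ in Frobenius norm. The Efron–Stein inequality, applied entrywise, gives $\mathbb E\|\hat A-A\|_F^2\le8N^3b^4$.

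Let $\Gamma=U_l^\top U_l$, and let $\Gamma_*$ be a rank-$m^2$ projection with $\Gamma_*A=A$. Since $\mathrm{tr}(\Gamma\hat A)\ge\mathrm{tr}(\Gamma_*\hat A)$,
$$\sum_{i\ne j}\|(I-\Gamma)a_{ij}\|^2=\mathrm{tr}[(\Gamma_*-\Gamma)A]\le\sqrt2\,m\|\hat A-A\|_F .$$
The right side has expectation at most $4mb^2N^{3/2}=\widetilde O(m^4N^{3/2})$. Call an edge *missed* if $\|(I-\Gamma)a_{ij}\|>1/(20\Lambda)$ at some radius and level. The expected number of missed edges is $\widetilde O(m^4N^{3/2})$.

*Testing.* Take an edge that is not missed, with $\Lambda\le\|\Delta_{ij}\|^2<100\sqrt D$. Use the smallest radius $\rho\ge\|\Delta_{ij}\|$, and condition on all learned matrices. Then $\|\mathbb Ew\|/\rho\ge(1+1/\Lambda)^{-1}$ and $\mathbb Eww^\top/\rho^2\preceq(1+1/\Lambda)I$. So all second-moment matrices in the recursion are at most $3I$.

At each level, clipping occurs with probability at most $3h^2D/b^2$. By Cauchy–Schwarz in each direction, it moves the mean by at most $3h\sqrt D/b=1/(20\Lambda)$. Therefore
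$$\|\mathbb EY_l\|\ge\frac{\|\mathbb EY_{l-1}\|}{1+1/\Lambda}-\frac1{10\Lambda},\qquad\text{and so}\qquad\|\mathbb EY_\Lambda\|\ge\frac1e-\frac1{10}>\frac14 .$$
Projecting onto the direction of this mean gives $1/4\le1/8+\sqrt{3\Pr(\|Y_\Lambda\|\ge1/8)}$. Each copy thus deletes the edge with probability at least $1/192$, and w.h.p. one of the $\Lambda$ copies does. ∎

**Lemma 3.** Let $\mathcal E$ be the high-probability event in the first claim of Lemma 2. With the minimum taken over all candidates,
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_i\min_c\|\phi_i-c\|^2\Big]=\widetilde O(\Psi(N,m)).$$

*Proof.* Fix a guess. Let $s_i$ be the size of the type of $i$, and let $f_i$ count the surviving edges $(i,j)$ with $\|\Delta_{ij}\|^2\ge\Lambda$. On $\mathcal E$, the candidate $c_i$ averages at least $s_i$ users. Given the graph, Jensen's inequality for the bias yields
$$\mathbb E\|c_i-\Pi\phi_i\|^2\le2\Lambda+200\sqrt D\min\{1,f_i/s_i\}+D/s_i .$$
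Since $\sum_i1/s_i=m$, Cauchy–Schwarz gives $\sum_i\min\{1,f_i/s_i\}\le\min\{N,(m\sum_if_i)^{1/2}\}$. For $h=m$, Lemmas 1 and 2 now bound the total error by
$$\widetilde O\big(N+md+m\sqrt{Nd}+\min\{N\sqrt D,\ m^3N^{3/4}\}\big).$$
For $h=d$ we have $\Pi=I$, and the total error is $\widetilde O(N\sqrt d+md)$. The smaller of these bounds is $\widetilde O(\Psi(N,m))$. ∎

The *spread* of a partition is $Q=\sum_i\|\phi_i-\bar\phi_i\|^2$, where $\bar\phi_i$ is the average of the means in the part containing $i$.

**Lemma 4.** The output of `Split` satisfies $\mathbb EQ=\widetilde O(\Psi(N,m))$. Each type meets at most $e^{2/\Lambda}$ parts in expectation.

*Proof.* Condition on the candidates. Put $\mathrm{dist}(\phi,c)=\max_{v\in\mathcal V}|\langle\phi-c,v\rangle|\le\|\phi-c\|$. W.h.p. every median is within 3 of $\langle\phi_i,v\rangle$. The candidate $c$ assigned to $i$ then minimizes $\mathrm{dist}(\phi_i,c)-\zeta_c$ to within 6.

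We use the minimum-distance argument of Devroye & Lugosi (2001). For any candidate $c'$, the definition of $\mathcal V$ gives $\|c-c'\|\le\mathrm{dist}(\phi_i,c)+\mathrm{dist}(\phi_i,c')$. Hence
$$\|\phi_i-c\|\le3\|\phi_i-c'\|+6+\max\zeta .$$
The spread is at most the sum of squared distances to the assigned candidates, and it never exceeds $NT$. Since $\mathbb E(\max\zeta)^2=\widetilde O(1)$, Lemma 3 gives the first claim.

Now fix a type with mean $\phi$. For every real $t$, we have $\Pr(\zeta_c\ge t-6)\le e^{1/\Lambda}\Pr(\zeta_c\ge t)$. Conditioning on the other shifts, the probability that $c$ minimizes $\mathrm{dist}(\phi,c)-\zeta_c$ to within 6 is at most $e^{1/\Lambda}$ times the probability that it is the exact minimizer. The latter probabilities sum to 1. Failure of the medians adds at most $u(\Lambda udT)^{-10}\le1/\Lambda$ parts in expectation. ∎

## B Theoretical Analysis of `TensorCLUB`

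The first lemma is the frequency grouping of Lee et al. (2023). For general $\nu$, it is part of both algorithms.

**Lemma 5.** It suffices to prove Theorems 1 and 2 for balanced arrivals.

*Proof.* Play arbitrarily for $\lceil\Lambda\sqrt{uT}\rceil$ rounds and record the arrival frequencies $\hat\nu_i$. By Chernoff bounds, w.h.p. every user with $\hat\nu_i\ge(uT)^{-1/2}$ has $\nu_i/\hat\nu_i\in[1/2,2]$, and every other user has $\nu_i\le2(uT)^{-1/2}$. Serve the latter arbitrarily. Together with the initial rounds, this costs $\widetilde O(\sqrt{uT})$.

Sort the remaining users into $O(\Lambda)$ classes by the dyadic range of $\hat\nu_i$. Arrivals within a class are balanced. Run one copy of the algorithm per class, with the same $\Lambda$ and horizon $T$. Since $\Psi$ is monotone in $u$ and $m$, this loses a factor $O(\Lambda)$. ∎

Fix a run with budget $H\le T$. For the analysis, let it continue for $T$ rounds of its own even after a failed check, and consider the epochs with $3B_s\le T$. Let $V_g$ be the second-moment matrix of the feature selected by $\pi_g$. Let $g(i)$ be the group of user $i$ during epoch $s$, and let $\hat\theta_i$ be that user's estimate at the end of the epoch. Define
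$$e_s=\sum_i\nu_i\|\hat\theta_i-\theta_i\|^2_{V_{g(i)}},$$
and let $F_s$ be the event that the check of epoch $s$ fails.

**Lemma 6.** We have $\Pr(F_s)=\widetilde O(\Psi/H)$ and $\mathbb E[e_s\mathbb 1_{F_s^c}]=\widetilde O(H/B_s)$.

*Proof.* Call the epoch *regular* if every user has at least $Pn$ rounds in block 2, and every group satisfies
$$\tfrac12(BV_g+\lambda I)\preceq S_g\preceq2(BV_g+\lambda I).$$
This holds w.h.p., by a Chernoff bound and Fact 3. Condition on the past, on block 1 and on the arrivals in block 2, and suppose the epoch is regular.

*The sampling model applies.* The samples are independent. The law of a sign is determined by its mean, so within a group the law of a sample depends only on $\theta_i$. Its covariance is at most $(B/2)S_g^{-1/2}V_gS_g^{-1/2}\preceq I$. Its mean is $\phi_i=L_g\theta_i$, where $L_g=\sqrt{nB/2}\,S_g^{-1/2}V_g$. The inequalities $t-c\le t^2/(t+c)\le t$, with $c=\lambda/B$, give
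$$\tfrac n4\big(\|v\|_{V_g}^2-\tfrac\lambda B\|v\|^2\big)\le\|L_gv\|^2\le n\|v\|^2_{V_g}.\tag{2}$$
In particular $\|\phi_i\|^2\le n\le T$.

*Groups and spread.* Let $M_s$ count the pairs of a group and a cluster that meet at the start of epoch $s$. By Lemma 4, $\mathbb EM_{s+1}\le e^{2/\Lambda}\mathbb EM_s+1/\Lambda$, where the last term covers irregular epochs. As $s\le\Lambda$, we get $\mathbb EM_s=O(m)$ and $\mathbb EG\le\mathbb EM_{s+1}=O(m)$. If group $g$ has $N_g$ users from $m_g$ clusters, a termwise comparison gives $\sum_g\Psi(N_g,m_g)\le(1+M_s/m)\Psi$. Let $Q$ be the total spread of the new groups, set to 0 in an irregular epoch. Lemma 4 yields $\mathbb EQ=\widetilde O(\Psi)$.

*The check.* Centering is an orthogonal projection of $\mathbb R^{ud}$. By Fact 1, given the new groups in a regular epoch, $\widehat Q$ has mean $Q$ and variance at most $ud+2Q$. Since $\sqrt{ud}\le\Psi$, Markov's inequality gives $\Pr(F_s)=\widetilde O(\Psi/H)$. When $Q\ge2H$, Chebyshev's inequality gives
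$$Q\Pr(\widehat Q\le H)\le4(ud+2Q)/Q=O(H),$$
because $H\ge u+d$. Therefore
$$\mathbb E[(Q+Gd)\mathbb 1_{F_s^c}]=O(H).\tag{3}$$

*Estimation.* Condition on everything before block 3, including the new groups and the check. For a new group $g'\subseteq g$, let $\bar\theta$ be the $\nu$-weighted average of its vectors. Its contribution to $e_s$ is
$$\sum_{i\in g'}\nu_i\|\theta_i-\bar\theta\|_{V_g}^2+\nu(g')\|\hat\theta-\bar\theta\|_{V_g}^2.$$
Replacing $\bar\theta$ by the unweighted average can only increase the first term. By (2) and $\nu_i\le8/u$, the first terms sum to $O((PQ+\lambda)/B)$ in a regular epoch. They always sum to at most 1.

Let $n'$ be the number of rounds of $g'$ in block 3. The selected feature is independent of which member arrives. So these rounds are i.i.d. with $\mathbb E[y\mid x]=\langle x,\bar\theta\rangle$. Put $S=\lambda I+\sum xx^\top$. Given the features, the bias-variance decomposition of ridge regression gives $\mathbb E\|\hat\theta-\bar\theta\|_S^2\le\lambda+d$. W.h.p. $n'\ge B\nu(g')/2$ and $n'V_g\preceq2S$, so $\nu(g')V_g\preceq4S/B$. In all cases $V_g\preceq S$. The second term thus has expectation $O(\lambda/B)$.

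Summing over the $G$ groups and applying (3) completes the proof. ∎

The next argument follows Simchi-Levi & Xu (2022), in a form that is linear in the estimation error.

**Lemma 7.** A run with budget $H\le T$, stopped at its first failed check, has expected regret $\widetilde O(\sqrt{kHT})$.

*Proof.* Fix a user. For any policy $\pi$, let $\mathrm{Reg}(\pi)$ be its expected one-round regret. Let $\mathrm{gap}_s(\pi)$ be the same quantity computed with the estimate used in epoch $s$. Let $v_s$ be the user's estimation error at the end of epoch $s$, and let $V_s$ be the second-moment matrix of the user's policy in that epoch. Define
$$A_1=0,\qquad A_{s+1}=\frac{A_s}2+\frac k{2\eta_s}+4\eta_s\|v_s\|_{V_s}^2.$$

We claim that $\mathrm{gap}_s(\pi)\le2\mathrm{Reg}(\pi)+A_s$ for every $\pi$. This holds for $s=1$, since the first estimate is zero. If it holds for $s$, then (1) and $\sqrt{xy}\le x/4+y$ give
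$$|\mathbb E_\pi\langle x,v_s\rangle|\le\frac{k/\eta_s+\mathrm{gap}_s(\pi)}4+2\eta_s\|v_s\|^2_{V_s}\le\frac{\mathrm{Reg}(\pi)+A_{s+1}}2.\tag{4}$$
Apply (4) to $\pi$ and to the greedy policy $\hat\pi$ of the new estimate. This gives
$$\mathrm{gap}_{s+1}(\pi)\le\tfrac32\mathrm{Reg}(\pi)-\tfrac12\mathrm{Reg}(\hat\pi)+A_{s+1},$$
which proves the claim.

Applying (4) to $\pi$ and to the optimal policy gives $\mathrm{Reg}(\pi)\le2\,\mathrm{gap}_{s+1}(\pi)+2A_{s+1}$. By (1), the policy played in epoch $s+1$ has one-round regret at most $2k/\eta_{s+1}+2A_{s+1}$.

Let $a_s$ be the expectation of the $\nu$-average of $A_s$ times the indicator that the run reaches epoch $s$. By Lemma 6, $a_{s+1}\le a_s/2+\widetilde O(\sqrt{kH/B_s})$. Since $B_s$ doubles, $a_{s+1}=\widetilde O(\sqrt{kH/B_s})$. Epoch $s+1$ therefore costs $\widetilde O(\sqrt{kHB_s})$, and these terms sum to $\widetilde O(\sqrt{kHT})$. The first epoch costs at most $2\min\{T,3B_1\}=\widetilde O(\sqrt{uT})$. ∎

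**Proof of Theorem 1.** We may assume $u+d\le T$, since the regret is at most $2T$. By Lemma 6 and a union bound over epochs, a run with budget $H\le T$ is followed by another run with probability at most
$$\min\{1,\widetilde O(\Psi/H)\}=\widetilde O(\sqrt{\Psi/H}).$$
The first budget is $u+d\le\Psi$. By Lemma 7, each of the $O(\Lambda)$ budgets up to $T$ thus contributes $\widetilde O(\sqrt{kT\Psi})$. Once the budget first reaches a value $H>T$, all remaining rounds cost at most $2T\le2\sqrt{HT}$, so the same estimate applies. Every step of the algorithm takes polynomial time. ∎

## C Theoretical Analysis of `SATensorCLUB`

The first lemma is a version of the diversity argument of Kannan et al. (2018).

**Lemma 8.** Given the past, the user and the adversary's vectors, the selected feature satisfies $\mathbb E\bar x\bar x^\top\succeq\tilde\lambda I$.

*Proof.* Let $e$ be the unit vector for which the algorithm is greedy. Condition further on the index of the selected arm and on the features of the other arms. The selected perturbation, divided by $\sigma$, is standard Gaussian orthogonally to $e$. Its component along $e$ is an independent standard Gaussian conditioned to exceed some threshold $\tau$.

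This conditioned variable has density at most $1+\max\{\tau,0\}$, and hence variance at least $1/(12(1+\max\{\tau,0\})^2)$. Moreover $\tau\le\max_a\langle\varepsilon_a,e\rangle/\sigma$, and this maximum is at most $\sqrt{2\log2K}$ with probability at least $1/2$. Therefore $\mathbb Exx^\top\succeq2\tilde\lambda I$.

Since $1/\alpha\ge\Lambda(1+\sigma^2d)$, an arm is truncated only if $\|\varepsilon_a/\sigma\|^2>\Lambda d/2$. By the chi-squared tail bound, truncation changes $\mathbb Exx^\top$ by at most $Kd\,e^{-\Omega(\Lambda)}\le\tilde\lambda$ in norm. ∎

**Lemma 9.** Given the history before an epoch, the joint law of its samples is within total variation distance $(\Lambda udT)^{-10}$ of independent draws from $\mathcal N(\theta_i/\sqrt{2\alpha},I)$.

*Proof.* In each batch, $\alpha\|\bar x_l\|^2\le1$ implies
$$R_lR_l^\top\preceq R_{l-1}R_{l-1}^\top-w_lw_l^\top/\alpha .$$
Summing gives $\sum_lw_lw_l^\top\preceq\alpha I$, so $\xi$ is well defined. Taking traces and using Lemma 8 shows that $(1-\alpha\tilde\lambda)^{-l}\|R_l\|_F^2$ is a supermartingale along the rounds of the batch. Hence $\mathbb E[\|R_n\|_F^2\mathbb 1\{\text{the batch is full}\}]\le de^{-\Lambda}$. All batches are full w.h.p.

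Let $\epsilon_l$ be the reward noise. Write $\xi=\xi'+\xi''$, with conditionally independent parts of covariances $\alpha I-\sum_lw_lw_l^\top$ and $\alpha I$. Since $\sum_lw_lx_l^\top=I-R_n$,
$$\sqrt{2\alpha}\,z=\theta_i-R_n\theta_i+g+\xi'',\qquad g=\sum_lw_l\epsilon_l+\xi'.$$

Fix a vector $\omega_\beta$ for each batch $\beta$. Put $c_t=\langle\omega_\beta,w_t\rangle$ if round $t$ belongs to $\beta$, and $c_t=0$ if it belongs to no batch. Each $c_t$ is determined before $\epsilon_t$. So $\exp(\mathrm i\sum_tc_t\epsilon_t+\frac12\sum_tc_t^2)$ is a bounded martingale with mean 1. Integrating out the vectors $\xi'$ gives
$$\mathbb E\exp\Big(\mathrm i\sum_\beta\langle\omega_\beta,g_\beta\rangle\Big)=\exp\Big(-\frac\alpha2\sum_\beta\|\omega_\beta\|^2\Big).$$
The vectors $g_\beta$ are therefore exactly independent $\mathcal N(0,\alpha I)$.

Finally, condition on everything except the vectors $\xi''$. Removing the terms $R_n\theta_i$ changes the law by at most $(\sum_\beta\|R_n\|_F^2/\alpha)^{1/2}$ in total variation. As $1/\alpha\le T$, the expectation of this quantity over the event that all batches are full is at most $(PudTe^{-\Lambda})^{1/2}$. ∎

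**Proof of Theorem 2.** For exactly Gaussian samples, step 3 has total squared error at most $2\alpha(Q+Gd)$ in conditional expectation, where $G$ is the number of parts. The estimates are bounded, so Lemmas 4 and 9 give, after epoch $s$,
$$\mathbb E\sum_i\nu_i\|\hat\theta_i-\theta_i\|^2=\widetilde O(\alpha\Psi/u)=\widetilde O\big(\Psi/(\sigma^2B_s)\big).$$
With estimation error $v$, a greedy round has expected regret at most
$$2\,\mathbb E\max_a|\langle x_a,v\rangle|\le2\big(1+\sqrt{2\log2K}\big)\|v\|.$$
Epoch $s+1$ thus costs $\widetilde O(\sqrt{\Psi B_s}/\sigma)$, and these terms sum to $\widetilde O(\sqrt{T\Psi}/\sigma)$. The first epoch costs $\widetilde O(\min\{T,ud+u/\sigma^2\})=\widetilde O(ud+\sqrt{uT}/\sigma)$. ∎

## D Lower Bounds

### D.1 Unrestricted Learners

**Proof of Theorem 3.** *Upper bounds.* On $\mathcal H_1$, the reward functions have a uniform $1/T$-cover of logarithmic size $\widetilde O(u+md)$. The aggregating forecaster on this cover has square-loss regret $\widetilde O(u+md)$. SquareCB turns square-loss regret $\mathcal R$ into bandit regret $\widetilde O(\sqrt{KT\mathcal R})$ (Foster & Rakhlin, 2020, Theorem 1).

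On $\mathcal H_2$, replace step 3 of Algorithm 3 by least squares on one pass, over matrices with at most $m$ distinct rows. The error lies in one of $m^u$ subspaces of dimension at most $md+1$. Its norm is at most twice that of the noise projected onto that subspace. The expected squared error is therefore $O(md+u\log m)$, and the proof of Theorem 2 applies with $\Psi_{\rm stat}$ in place of $\Psi$. Here $ud\le\sqrt{uT}$.

*Lower bounds.* Partition the user-coordinate pairs into $n_0$ cells of equal size, in either of two ways. The first uses one cell per user. The second divides the users into $m'\in(m/2,m]$ equal sets and uses one cell per set and coordinate. Give each cell an independent uniform sign, and let $\epsilon=\sqrt{n_0/T}/16$. Let $\theta_{ij}$ be the sign of its cell, multiplied by $\epsilon$ in $\mathcal H_1$ and by $\epsilon/\sqrt d$ in $\mathcal H_2$. These instances belong to their classes.

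Reveal the rewards of both arms after each round. Flipping one sign changes the law of the history by a KL divergence of at most $6T\epsilon^2/n_0$. By Pinsker's inequality, the posterior mean of each sign has expected absolute value at most $1/8$. In $\mathcal H_1$ the learner therefore earns at most $\epsilon/4$ per round, against an optimum of $\epsilon/2$. In $\mathcal H_2$ it earns at most $\epsilon/\sqrt{8\pi}$, against $\epsilon/\sqrt\pi$. The regret is $\Omega(\sqrt{n_0T})$, both for $n_0=u$ and for $n_0=m'd$. ∎

### D.2 Polynomial-Time Learners

We may assume $a<1/2$, and we replace $m$ by $\min\{m,\lfloor\sqrt u\rfloor\}$. Put
$$\delta=\frac{\min\{a,\varepsilon\}}8,\quad k_u=\lfloor u^{1/2-\delta}\rfloor,\quad k_d=\lfloor\sqrt d\,u^{-\delta}\rfloor,\quad J=2\log_2u,\quad M=\Big\lfloor\frac{m-1}{2J}\Big\rfloor .$$
Let $\ell$ be the power of two in $(u/(2mk_u),\,u/(mk_u)]$, and divide the users into blocks of size $\ell$. Put
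$$q_0=\frac{k_u}{Ju},\qquad p_1=1-(1-q_0)^\ell,\qquad p=\frac{p_1}{1+(M-1)p_1}.$$
Then $\ell q_0$, $p_1$ and $p$ are all $\Theta(1/(mJ))$. Let $\mathsf H_n$ denote an orthogonal Hadamard matrix, with entries $\pm1/\sqrt n$.

We define a random $u\times d$ matrix $\Phi$. Draw independent vectors $v_j=\mathsf H_ds_j$ for $j\in[M]$, where $s_j$ has uniform signs in $k_d$ uniformly random positions and zeros elsewhere. Independently, each block receives label $j\in[M]$ with probability $p$ each, and label 0 otherwise. A block with label 0 has zero rows. A block with label $j\ge1$ draws a *pattern* $S\subseteq[\ell]$ by including each element with probability $q_0$, conditioned on $S\ne\emptyset$. Its rows form the matrix $(\mathsf H_\ell\mathbf 1_S)v_j^\top/J$.

**Lemma 10.** A polynomial-time map sends a binary matrix to a real matrix $Z$ and a set $\mathcal U$ of users such that the following hold, up to total variation $o(1)$.

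1. If the input is uniform, then given $\mathcal U$ and the other rows, the rows of $Z$ in $\mathcal U$ have independent standard Gaussian entries.
2. If the input has a planted $k_u\times k_d$ biclique, then $Z$ is $\Phi$ plus independent standard Gaussian noise, and $\mathcal U$ is the set of users with label 0 or 1.

*Proof.* The map has four steps.

*Thinning.* Keep each row with probability $1/J$, and otherwise resample it uniformly. The number of planted rows becomes $\mathrm{Bin}(k_u,1/J)$. This law and $\mathrm{Bin}(u,q_0)$ are both within $1/J$ of the same Poisson law in total variation. We may therefore assume that rows are planted independently with probability $q_0$.

*Gaussianization.* Let $f_0$ be the standard normal density, and let $f_1$ be the density of $\mathcal N(1/J,1)$ conditioned to be at most $J/2$. Then $f_1\le2f_0$, and the conditioning costs $e^{-\Omega(J^2)}$ per entry in total variation. By rejection sampling, replace each 1 by a draw from $f_1$ and each 0 by a draw from $2f_0-f_1$. Uniform bits become standard Gaussians, and planted entries acquire mean $1/J$.

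*Rotation.* Multiply the columns by independent uniform signs. Apply $\mathsf H_d$ to every row, and multiply every block on the left by $\mathsf H_\ell$. The noise remains independent standard Gaussian. A block whose planted rows are $S$ now has mean $(\mathsf H_\ell\mathbf 1_S)v_1^\top/J$.

*Decoys.* Draw $v_2,\dots,v_M$. Give each block the label $j\in\{2,\dots,M\}$ with probability $p$ each. Overwrite each labeled block with the rows prescribed for its label, plus fresh noise. Let $\mathcal U$ consist of the users who were not overwritten.

A block contains planted rows and is not overwritten with probability $p_1(1-(M-1)p)=p$. Assigning label 1 to these blocks proves the second claim. The first is immediate from the construction. ∎

**Proof of Theorem 4.** Suppose that a polynomial-time learner has the stated regret. We use it to detect the biclique.

*Simulating $\mathcal H_1$.* Let $q=\lceil4T/(ud)\rceil$. For each entry of $Z$, draw $q$ standard Gaussians, subtract their average from each, and add $Z_{ij}/\sqrt q$ to each. The results are independent $\mathcal N(\Phi_{ij}/\sqrt q,1)$. Their signs have mean $\theta_{ij}=2F(\Phi_{ij}/\sqrt q)-1$, where $F$ is the normal distribution function. Answer a pull of $\pm e_j$ by user $i$ with $\pm$ the next unused sign. The expected number of offers of a pair $(i,j)$ is at most $q/2$, and $q\ge4m$. So the signs run out with probability $o(1)$.

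*Simulating $\mathcal H_2$.* Let $q=8T/u$ and $\theta_i=\Phi_i/\sqrt q$. Draw all arrivals and contexts in advance. Let the rows of $X_i$ be all features offered to user $i$. Since $T/u\ge md$, the standard bound on the norm of a Gaussian matrix gives $\|X_i\|^2\le q$ for every $i$, with probability $1-o(1)$. Generate their rewards as $X_iZ_i/\sqrt q$ plus independent $\mathcal N(0,I-X_iX_i^\top/q)$ noise. These rewards have law $\mathcal N(X_i\theta_i,I)$.

In both cases the simulation is within total variation $o(1)$ of a true interaction with the parameters $\theta$. We analyze the true interaction.

*The test.* Let $W$ be the total reward collected from users in $\mathcal U$. Declare "planted" if $W\ge J\sqrt T$. For a uniform input, these users have zero mean rewards. Then $\mathbb EW^2\le T$, and the test errs with probability $o(1)$. From now on the input is planted.

*The instance belongs to the class.* A pattern has more than $J$ elements with probability at most $(\ell q_0)^{J+1}/p_1\le2^{1-J}$. So the event $\mathcal A$ that all patterns have at most $J$ elements has probability $1-o(1)$. On $\mathcal A$, each row of $\Phi$ is some $v_j/(J\sqrt\ell)$ times an integer in $[-J,J]$. There are thus at most $2JM+1\le m$ clusters. Also $\|\Phi_i\|^2\le k_d/\ell\le2m\le q$, so $\|\theta_i\|\le1$.

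*Label 1 offers a large reward.* Each coordinate of $v_1$ has fourth moment at most $3k_d^2/d^2$. With probability $1-o(1)$ we have $\|v_1\|_4^4\le Jk_d^2/d$, and Hölder's inequality then gives
$$\|v_1\|_1\ge\|v_1\|_2^3/\|v_1\|_4^2\ge\sqrt{k_dd/J}.$$
The number of blocks with label 1 and a one-element pattern is binomial, with mean $\Theta(k_u/J)\to\infty$. With probability $1-o(1)$, these blocks contain $\Omega(u/(mJ))$ users. Each such user has $\Phi_i=\pm v_1/(J\sqrt\ell)$.

The optimal expected reward of a user is at least $\|\theta_i\|_1/(2d)$ in $\mathcal H_1$, and equals $\|\theta_i\|/\sqrt\pi$ in $\mathcal H_2$. In particular it is nonnegative for all users. Since $2F(t)-1\ge t/2$ on $[0,1]$, for the users above it is $\widetilde\Omega(\sqrt{k_du/(\ell T)})$ in both classes.

Let $O_1$ be the sum of the optimal mean rewards over the rounds of users with label 1. Given the instance, $O_1$ has variance $O(T)$, and its mean is at least a deterministic quantity
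$$W_0=\widetilde\Omega\Big(\frac Tm\sqrt{\frac{k_du}{\ell T}}\Big)=\widetilde\Omega\Big(u^{-\delta}\sqrt{T\sqrt{ud}/m}\Big).$$
Because $m\le\sqrt u$ and $d\ge u^a$, we have $W_0=\widetilde\Omega(u^{a/8}\sqrt T)$.

*Label 1 carries little regret.* Let $R_j\ge0$ be the regret incurred on users with label $j$. Permuting the labels $1,\dots,M$ together with the vectors $v_j$ preserves their joint law and leaves the bandit instance unchanged. The learner interacts only with that instance. Hence $\mathbb E[R_j\mathbb 1_{\mathcal A}]$ is the same for all $j\in[M]$, and
$$\mathbb E[R_1\mathbb 1_{\mathcal A}]\le\frac{u^{-\varepsilon}\sqrt{Tm\sqrt{ud}}}M=\widetilde O\Big(u^{-\varepsilon}\sqrt{T\sqrt{ud}/m}\Big)=o(W_0).$$

*Conclusion.* Users with label 0 have zero mean rewards. So $W$ equals $O_1-R_1$ plus a martingale of variance at most $T$. By Markov's and Chebyshev's inequalities, $W\ge W_0/2\ge J\sqrt T$ with probability $1-o(1)$. The test runs in polynomial time and both of its errors tend to zero, which contradicts the conjecture. ∎

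## E Technical Inequalities

**Fact 1.** Let $z,z'\in\mathbb R^p$ be i.i.d. with mean $\mu$ and covariance $\Sigma\preceq I$. Then $\langle z,z'\rangle$ has mean $\|\mu\|^2$ and variance $\mathrm{tr}\,\Sigma^2+2\mu^\top\Sigma\mu\le p+2\|\mu\|^2$. This follows by expanding around $\mu$.

**Fact 2 (Matrix Bernstein; Tropp, 2015, Theorem 6.1.1).** Let $W_j$ be independent $d\times d$ matrices with mean zero and $\|W_j\|\le L$. Suppose that $\|\sum_j\mathbb EW_jW_j^\top\|$ and $\|\sum_j\mathbb EW_j^\top W_j\|$ are at most $v$. Then
$$\Pr\Big(\Big\|\sum_jW_j\Big\|\ge t\Big)\le2d\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big),\qquad\mathbb E\Big\|\sum_jW_j\Big\|\le\sqrt{2v\log2d}+\frac L3\log2d .$$

**Fact 3.** Let $W_1,\dots,W_n$ be i.i.d. positive semidefinite matrices with mean $V$ and norm at most $d$, and let $\lambda=\Lambda d$. Then w.h.p.
$$\tfrac12(nV+\lambda I)\preceq\lambda I+\sum_jW_j\preceq2(nV+\lambda I).$$
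To see this, conjugate $W_j-V$ by $(nV+\lambda I)^{-1/2}$ and apply Fact 2 with $L=v=1/\Lambda$ and $t=1/2$.

**Fact 4 (Approximate optimal design; Khachiyan, 1996).** Given vectors $x_1,\dots,x_K$ whose span has dimension at most $k$, one can compute in polynomial time a distribution $q$ on $[K]$ such that $\langle x_a,v\rangle^2\le2k\sum_{a'}q(a')\langle x_{a'},v\rangle^2$ for all $a$ and $v$.
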